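\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,parskip}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hE}{\widehat{\mathbb{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\Rad}{\operatorname{Rad}}
\newcommand{\wid}{\operatorname{wid}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\kuc}{\kappa_{\mathrm{uc}}}
\newcommand{\gm}{\gamma_{\mathrm{mem}}}
\newcommand{\gs}{\gamma_{\mathrm{sig}}}
\newcommand{\eu}{\epsilon_{\mathrm{unif}}}

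\title{Max-Margin Works on Concentric Spheres: Generalization without Uniform Convergence with More Samples than Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The best-known evidence that \emph{uniform convergence} (UC) can fail for neural networks is an experiment of \citet{NK}. A two-layer ReLU network trained to separate two concentric spheres generalizes, yet it misclassifies a second sample that is as likely as the first. The labels are clean, and the sample size $n$ exceeds the dimension $d$. \citet{GWWM} proved generalization without UC for near-max-margin networks on another task when $d\ge cn$, and asked how to do so when $d<n$. We answer this question on the concentric spheres themselves, for $cd\le n\le d^2/\log^6d$, with both layers optimized. Let the radii be proportional to $1\pm\delta$, and let $\kappa=\delta^2n/d$. We compute the max-margin in closed form as $n/d\to\infty$, and show that for every $\kappa>0$ all near-max-margin networks have vanishing test error. Their test margin is the max-margin minus the max-margin on random labels. We also find the exact threshold for UC. Every UC bound over a class containing the learned networks is vacuous if $\kappa<\kuc=(\int_0^1(1-q^2)^{-1/4}dq)^2\approx1.4355$, and a non-vacuous one exists if $\kappa>\kuc$. The proof shows that the best neurons reach the ground-state energy of a spherical spin glass, and that a network memorizing at this extremal rate has no norm left to fluctuate on new data.
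\end{abstract}

\section{Introduction}

Overparameterized networks can fit random labels, and still generalize when the labels are real \citep{Zhang}. Most attempts to explain this use \emph{uniform convergence} (UC): one finds a class that contains the learned model and on which training and test losses are uniformly close.

\citet{NK} showed that there may be no such class. They proved this for a linear model with many more dimensions than samples. For ReLU networks they gave an experiment, in which the two classes are uniform on spheres of radii $1$ and $1.1$ in dimension $1000$, and there are between roughly $4{,}000$ and $65{,}000$ samples. The trained network generalizes well. However, if every training point is moved radially to the other sphere and given its new correct label, the network misclassifies the result. This second sample has the same law as the first, so training and test losses cannot be uniformly close. The example is persuasive because it has no label noise, no junk coordinates, and fewer dimensions than samples.

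\citet{GWWM} showed how to prove generalization in some settings where UC fails. Their \emph{extremal margin bounds} apply to all models with nearly the largest possible margin, in a linear problem and in an XOR problem learned by a two-layer network. Both need $d\ge cn$. The noise vectors are then linearly independent, so each neuron can set its $n$ preactivations separately, and margin maximization reduces to a program in three variables. The first open question of that paper is how to prove generalization without UC when $d<n$ and only the model is overparameterized. In that regime a neuron has just $d$ degrees of freedom. Memorization needs many neurons acting together, and finding even the best single neuron is a high-dimensional nonconvex problem.

In this paper we answer the question for the concentric spheres. The relevant parameter is $\kappa=\delta^2n/d$, where the radii are proportional to $1\pm\delta$. Theorem~\ref{thm:margin} shows that the max-margin is asymptotically $\gm+\gs$, where $\gm$ is the max-margin on random labels and $\gs$ comes from the gap between the spheres. Both terms are explicit. Theorem~\ref{thm:gen} shows that every near-max-margin network has margin close to $\gs$ on almost all test points, however small the fixed ratio $\gs/\gm$ is. Theorems~\ref{thm:fail} and~\ref{thm:uc} show that UC is vacuous when $\gs<\gm$ and is not vacuous when $\gs>\gm$. Table~\ref{tab} summarizes the two regions.

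\begin{table}[h]
\centering
\begin{tabular}{l|cc}
 & $0<\kappa<\kuc$ & $\kappa>\kuc$\\ \hline
Max-margin divided by max-margin on random labels & between $1$ and $2$ & above $2$\\
Test error of near-max-margin networks & $o(1)$ & $o(1)$\\
Best possible UC bound & $1-o(1)$ & at most $\kuc/\kappa+o(1)$
\end{tabular}
\caption{Generalization and uniform convergence as $n/d\to\infty$. Here $\kuc\approx1.4355$.}\label{tab}
\end{table}

Like \citet{GWWM}, we study margin maximizers. They arise as limits of weakly regularized training \citep{Wei} and, under convergence assumptions, of gradient flow at infinite width \citep{CB}. We do not analyze the SGD trajectory used in the experiment.

\subsection{Additional Related Work}

\citet{Bachmann} revisit the concentric spheres for neural tangent kernel models, and trace the misclassification of the moved sample to the output bias. In our setting the features are learned and the output bias is free, and the phenomenon persists. Other limits on generalization bounds appear in \citet{Gastpar} and, for worst-case margin distributions, in \citet{BKT}.

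Work on benign overfitting concerns interpolation of noisy labels. The results of \citet{Frei}, \citet{Xu} and \citet{KYS} that establish it for trained two-layer networks assume $d\gg n$, and \citet{Frei} also single out $n>d$ as open. For linear regression with Gaussian covariates, \citet{Koehler} use Gordon's inequality to show that interpolators of nearly minimal norm generalize. One step of our proof follows their argument, after a reduction to a Gaussian model. Such reductions are known when all predictors are approximately normal \citep{MS}, which is false for the norm ball of a ReLU network.

\citet{MU} study wide two-layer networks through a Gaussian surrogate, using methods from statistical physics. We use three rigorous ingredients from the theory of spherical spin glasses: the ground-state formula of \citet{CS} and \citet{JT}, the Hessian ascent of \citet{Subag}, and the observation that averaging over many orthogonal states sharpens concentration, used for instance by \citet{HS}.

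\section{Preliminaries}

$\blacktriangleright$ \textbf{Data Distribution.} Let $u$ be uniform on the sphere of radius $\sqrt d$ in $\R^d$, let $y$ be an independent uniform sign, and let $x=(1+\delta y)u$. We write $\cD_\delta$ for the law of $(x,y)$. Thus $\cD_{-\delta}$ has the opposite ground truth, and $\cD_0$ has random labels. The training set is $S=\{(x_i,y_i)\}_{i\le n}\sim\cD_\delta^n$, with $0\le\delta<1$.

$\blacktriangleright$ \textbf{Model.} We use networks of any width $N\ge n+1$,
\[
F_\theta(x)=\sum_{j=1}^Na_j\max(0,w_j^Tx)+b,\qquad \|\theta\|^2:=\sum_{j=1}^N\bigl(a_j^2+\|w_j\|^2\bigr).
\]
All parameters are optimized. The hidden units have no biases, and the output bias is not penalized.

\textbf{Sample size assumption.} We say that $(n,d,\delta)$ is \emph{$(\kappa,c)$-admissible} if $d\ge3$ and
\[
cd\le n\le d^2/\log^6d,\qquad \delta=\sqrt{\kappa d/n}.
\]
This includes a small fixed gap $\delta$ with $n$ proportional to $d$, as well as $n=d^p$ for any $1<p<2$ and large $d$.

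\subsection{Background and Definitions on Uniform Convergence}

We use the framework of \citet{GWWM}. Write $\cL_\cD$ and $\cL_S$ for the test and training $0/1$ losses, where $yF(x)\le0$ counts as an error.

\begin{definition}[Useful Class and UC Bound]
Let $\Omega$ be a set of distributions. A class $\cH$ is \emph{useful} for an algorithm $\cA$ on $\Omega$ if $\Pr_{S\sim\cD^n}[\cA(S)\in\cH]\ge3/4$ for all $\cD\in\Omega$. A number $\eu$ is a \emph{two-sided UC bound} for $\cH$ on $\Omega$ if
\[
\Pr_{S\sim\cD^n}\Bigl[\sup_{F\in\cH}|\cL_\cD(F)-\cL_S(F)|\ge\eu\Bigr]\le1/4\qquad\text{for all }\cD\in\Omega.
\]
It is a \emph{one-sided} bound if this holds without the absolute value.
\end{definition}

\begin{definition}[Margin]
The normalized margin is $\bar\gamma(\theta,S)=\min_iy_iF_\theta(x_i)/\|\theta\|^2$, and $\gamma^*(S)$ is its supremum over $\theta$. A network is a \emph{$(1-\epsilon)$-max-margin solution} if $\bar\gamma(\theta,S)\ge(1-\epsilon)\gamma^*(S)$.
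\end{definition}

\section{Main Results}

Define
\[
A:=\int_0^1\frac{dq}{(1-q^2)^{1/4}}\approx1.1981,\qquad\kuc:=A^2,\qquad
\gm:=A\sqrt{\frac d{8\pi n}},\qquad\gs:=\frac\delta{\sqrt{8\pi}},
\]
and $\gamma_0:=\gm+\gs$. Note that $\gs/\gm=\sqrt{\kappa/\kuc}$. We begin with the value of the max-margin.

\begin{theorem}[Value of the Max-Margin]\label{thm:margin}
For any $\kappa\ge0$ and $\zeta>0$ there is $c$ such that, for $(\kappa,c)$-admissible parameters, $|\gamma^*(S)-\gamma_0|\le\zeta\gamma_0$ with probability at least $1-\zeta$.
\end{theorem}

The case $\kappa=0$ identifies $\gm$ as the max-margin on random labels. Our main theorem says that this part of the margin disappears on new data, and that the rest remains.

\begin{theorem}[Extremal-Margin Generalization on Concentric Spheres]\label{thm:gen}
For any $\kappa>0$ and $\zeta\in(0,1)$ there are $\epsilon,c>0$ such that, for $(\kappa,c)$-admissible parameters, the following holds with probability at least $1-\zeta$. Every $(1-\epsilon)$-max-margin solution satisfies
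\[
\Pr_{(x,y)\sim\cD_\delta}\left[\left|\frac{yF_\theta(x)}{\|\theta\|^2}-\gs\right|>\zeta\gs\right]\le\zeta.
\]
In particular, $\cL_{\cD_\delta}(F_\theta)\le\zeta$.
\end{theorem}

The tolerance $\epsilon$ does not depend on $n$, $d$ or the width. Next, let $S'=\{((1-\delta y_i)u_i,-y_i)\}_{i\le n}$ be the moved sample of \citet{NK}.

\begin{theorem}[UC and Margin Bounds Fail below the Threshold]\label{thm:fail}
Let $0<\kappa<\kuc$, $r=\frac{A-\sqrt\kappa}{A+\sqrt\kappa}$ and $0<\zeta<r$. There are $\epsilon,c>0$ such that the following holds for $(\kappa,c)$-admissible parameters and any algorithm $\cA$ that returns $(1-\epsilon)$-max-margin solutions.
\begin{enumerate}
\item With probability at least $1-\zeta$, every $(1-\epsilon)$-max-margin solution for $S$ misclassifies every point of $S'$.
\item If $\cH$ is useful for $\cA$ on $\{\cD_\delta\}$, every two-sided UC bound has $\eu\ge1-\zeta$. If $\cH$ is useful on $\{\cD_\delta,\cD_{-\delta}\}$, so does every one-sided bound.
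\item With probability at least $1-\zeta$, some network has $\bar\gamma(\theta,S)\ge(r-\zeta)\gamma^*(S)$ and test error at least $1-\zeta$.
\item Let $\cH$ be useful on $\{\cD_\delta,\cD_{-\delta}\}$, and let $G,p>0$. Suppose that, with probability at least $3/4$, all networks in $\cH$ with positive margin satisfy $\cL_{\cD_\delta}(F_\theta)\le G/\bar\gamma(\theta,S)^p$. Then $G/\gamma_0^p\ge(1-\zeta)(r-\zeta)^p$.
\end{enumerate}
\end{theorem}

The threshold is not an artifact of the particular sample $S'$.

\begin{theorem}[UC is Not Vacuous above the Threshold]\label{thm:uc}
Let $\kappa>\kuc$ and $\zeta>0$. There are $\epsilon,c>0$ such that, for $(\kappa,c)$-admissible parameters, some class $\cH$ is useful on $\{\cD_\delta,\cD_{-\delta}\}$ for every algorithm returning $(1-\epsilon)$-max-margin solutions and has the two-sided UC bound $\eu=\kuc/\kappa+\zeta$.
\end{theorem}

\begin{remark}[Comparison to earlier results]
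The network result of \citet{GWWM} assumes $d\ge cn$, a fixed second layer, and the activation $\max(0,t)^h$ with $1<h<2$. It has no counterpart to Theorem~\ref{thm:uc}. The experiment of \citet{NK} has $\delta=1/21$ and $\kappa\le0.15$, well below $\kuc$. This agreement is only indicative, since our constants are not explicit.
\end{remark}

\paragraph{Key intuitions.} Up to a linear term, a ReLU neuron is a multiple of $|w^Tx|$ with $\|w\|=1$. After centering, its correlation with the labels is about
\[
\sqrt{2/\pi}\,\delta+\frac1n\sum_iy_i\bigl(|w^Tu_i|-\sqrt{2/\pi}\bigr).
\]
The first term is signal, and it is the same for all $w$. The second is noise, and its maximum over $w$ turns out to be $\sqrt{2/\pi}\,A\sqrt{d/n}$. A neuron with positive output weight collects both terms, while a neuron with negative output weight loses the first. So a near-max-margin network puts almost all its norm on positive neurons. It learns the radius even though the directions of its neurons are chosen to memorize.

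The danger is that the memorizing part fluctuates on test points and drowns the signal. Suppose that it takes the values $my_i$ on the training set, and has standard deviation $\rho$ on new points. It must then cancel its own fluctuations on the training set as well as fit the labels. This takes norm proportional to $\sqrt{m^2+\rho^2}$, whereas norm proportional to $m$ is achievable with the same constant. An extremal margin therefore forces $\rho\approx0$.

Finally, moving a training point to the other sphere keeps the memorized value and reverses the signal. The margin of the moved point is about $\gs-\gm$, which is negative when $\kappa<\kuc$.

\section{Conclusion}

We proved that near-max-margin ReLU networks generalize on the concentric spheres with many more samples than dimensions, and we found the exact point at which uniform convergence stops being vacuous for them.

Several questions remain. We do not know whether gradient descent reaches a near-maximal margin on this task in polynomial time. Our proof gives no rate, so it does not say how fast $\kappa$ may tend to zero. We have also not treated hidden biases or sample sizes of order $d^2$ and above.

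\appendix

\section{Proof Overview}

\subsection{No neuron can beat the ground state of a spin glass.}
When $n\gg d$, the noise term in the correlation of a neuron with the labels behaves like a Gaussian process on the sphere. Its covariance $\xi(w^Tw')$ has $\xi''(q)=\frac2\pi(1-q^2)^{-1/2}$. Because $(\xi'')^{-1/2}$ is concave, the ground-state formula gives the explicit bound $\int_0^1\sqrt{\xi''}$ (Lemmas~\ref{lem:gs} and~\ref{lem:mult}).

\subsection{A wide network attains this value on every example.}
By duality, we need a good neuron for every weighting of the examples. For a fixed, spread-out weighting, a Hessian argument gives many orthogonal good neurons. Their average concentrates at speed nearly $d^2$. This pays for a union bound over all weightings, and it is the reason for the logarithms in our assumption on $n$ (Lemma~\ref{lem:mem}).

\subsection{A network that memorizes at the extremal rate is nearly constant on each sphere.}
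We split the candidate networks into $e^{o(n)}$ cells. Within a cell, differences of networks behave like a Gaussian process (Lemmas~\ref{lem:cells} and~\ref{lem:gauss}). The part shared by a cell need not be Gaussian. We remove it by a separation argument, which shows that the convex hull of any cell that fits the labels must come close to zero. Gordon's inequality then shows that what remains has small variance (Lemma~\ref{lem:vanish}).

\section{Auxiliary Lemmas}

\paragraph{Conventions.} Fix $\kappa$. If one of the theorems failed, it would fail along a sequence with $\alpha:=n/d\to\infty$, $\alpha\le d/\log^6d$ and $\epsilon\to0$. So we work along such a sequence, and ``whp'' means with probability $1-o(1)$. Constants $C,c$ may depend on $\kappa$ and on other fixed parameters. Put
\[
E_*=\sqrt{2/\pi}\,A,\qquad s=\frac{\sqrt\kappa}{A+\sqrt\kappa},\qquad m=1-s,\qquad B=\frac1{4\gamma_0}.
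\]
Then $B$ is of order $\sqrt\alpha$, $BE_*/\sqrt\alpha=m$, and $\sqrt{2/\pi}\,\delta B=s$.

Write $u=\sqrt d\,z/\|z\|$ with $z\sim N(0,I_d)$. Functions are evaluated at $z$ unless stated otherwise. For a function, $\|f\|_p$ is its Gaussian $L^p$ norm. The empirical mean is $\hE$, and $Z$ is a standard normal scalar. The matrices with rows $z_i$ and $u_i$ have operator norm at most $2\sqrt n$ whp, the former with probability $1-e^{-cn}$.

Let $W$ be the isonormal process, so that $\E W(f)W(f')=\E ff'$. For a class $\cC$, put $\wid(\cC)=\E\sup_{f\in\cC}W(f)$ and $\Rad(\cC)=\E\sup_{f\in\cC}|\hE yf|$. Define
\[
\sigma(t)=|t|-\sqrt{2/\pi},\qquad\sigma_\tau(t)=\E\sigma(\sqrt{1-\tau^2}\,t+\tau Z)\quad(0\le\tau\le1).
\]
Then $\E\sigma_\tau(Z)=0$, $\sigma_\tau$ is $1$-Lipschitz, $|\sigma_\tau(t)-\sigma(t)|\le\tau(1+|t|)$, and $0\le\sigma_\tau''\le1/\tau$ for $\tau>0$.

We use symmetrization, contraction, and the inequalities of Dudley, Sudakov, Sudakov--Fernique, Chevet and McDiarmid in their standard forms \citep{Ver}. We also use that an $L$-Lipschitz function of $(u_1,\dots,u_n)$ deviates from its mean by $t$ with probability at most $2e^{-ct^2/L^2}$ \citep{Ledoux}.

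\begin{lemma}[Small Classes]\label{lem:small}
Let $0<t\le1$, let $\phi$ be $2$-Lipschitz, and let $w,w'$ range over unit vectors. Let $\cC=\{\phi(w^Tz)-\phi(w'^Tz):\|w-w'\|\le t\}$, or let $\cC=\{\pm\phi(w^Tz)\}$ where $|\phi(a)|\le t(1+|a|)$ for all $a$. Then
\[
\wid(\cC)+\sqrt n\Rad(\cC)\le Ct\sqrt{d\log(e/t)}.
\]
\end{lemma}
\begin{proof}
In $L^2$, the class has radius at most $Ct$ and is a $C$-Lipschitz image of a bounded subset of $\R^{2d}$. The same holds in the empirical norm, up to the factor $1+\|\hE zz^T\|^{1/2}$, whose mean is bounded. Apply Dudley's inequality.
\end{proof}

\begin{lemma}[Ground State]\label{lem:gs}
Uniformly in $\tau$, we have $\wid\{\pm\sigma_\tau(w^Tz):\|w\|=1\}\le(E_*+o(1))\sqrt d$.
\end{lemma}
\begin{proof}
The Ornstein--Uhlenbeck operator contracts $L^2$, so by Sudakov--Fernique we may take $\tau=0$. By Gaussian concentration, dropping the sign changes the width by $O(1)$. The covariance is $\xi(w^Tw')$, where $\xi(q)=\sum_{p\ge2\text{ even}}c_p^2q^p$ satisfies $\xi'(q)=\frac2\pi\arcsin q$. Thus $\xi'(1)=1$, $\xi''(q)=\frac2\pi(1-q^2)^{-1/2}$, and $\int_0^1\sqrt{\xi''}=E_*$.

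Let $\xi_k$ be the sum of the terms of degree at most $k$. The ground-state formula \citep[Theorem~1]{CS} states that the expected maximum of the process with covariance $\xi_k(w^Tw')$, divided by $\sqrt d$, converges to
\[
\inf_\phi\ \frac12\int_0^1\Bigl(\xi_k''(q)\phi(q)+\frac1{\phi(q)}\Bigr)dq,
\]
where $\phi$ ranges over positive, continuous, nonincreasing concave functions on $[0,1]$. The function $\phi=(\xi'')^{-1/2}+t$ is allowed for every $t>0$. Since $\xi_k''\le\xi''$, the infimum is at most $E_*$.

The remainder $\tilde\xi=\xi-\xi_k$ is convex, so $\tilde\xi(1)-\tilde\xi(q)\le\tilde\xi'(1)(1-q)$. Comparison with a linear process bounds its contribution by $(d\,\tilde\xi'(1))^{1/2}$. Finally $\tilde\xi'(1)\to0$ as $k\to\infty$.
\end{proof}

\begin{lemma}[Multipliers]\label{lem:mult}
Let $\lambda=\lambda(z,y)$ be a deterministic function with $|\lambda|\le2$ and $\E[\lambda^2\mid z]\le L^2\le4$. Uniformly in $\lambda$ and $\tau$,
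\[
\E\sup_{\|w\|=1}\bigl|(\hE-\E)[\lambda\sigma_\tau(w^Tz)]\bigr|\le(LE_*+o(1))/\sqrt\alpha.
\]
The supremum has variance $O(1/n)$.
\end{lemma}
\begin{proof}
Fix $t\in(0,1)$. By symmetrization and Lemma~\ref{lem:small}, restricting $w$ to a $t$-net of size $(3/t)^d$ costs at most $Ct\sqrt{\log(e/t)/\alpha}$. Let $X_i$ be the vector of centered summands, indexed by net points and signs. Its coordinates are uniformly sub-Gaussian.

Replace the maximum of $\sum_iX_i$ by the soft maximum $\beta^{-1}\log\sum_je^{\beta v_j}$ with $\beta=\alpha^{-1/3}$. This costs $Cd\log(3/t)/\beta$. Now replace the $X_i$, one at a time, by Gaussian vectors with the same covariance. Let $\langle\cdot\rangle$ be the average over coordinates under the softmax weights of the other $n-1$ vectors. These weights are independent of $X_i$. The third derivative along the segment from $0$ to $X_i$ is at most
\[
C\beta^2\langle|X_i|^3e^{\beta|X_i|}\rangle\langle e^{\beta|X_i|}\rangle,
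\]
which has mean $O(\beta^2)$. The same holds for the Gaussian vector. The total error is therefore $O_t(d\alpha^{1/3})=o(\sqrt{nd})$.

For $f,f'\in\{\pm\sigma_\tau(w^Tz)\}$ we have $\operatorname{Var}(\lambda(f-f'))\le L^2\|f-f'\|_2^2$. Sudakov--Fernique and Lemma~\ref{lem:gs} bound the expected Gaussian maximum by $(LE_*+o(1))\sqrt{nd}$. Divide by $n$ and let $t\to0$. The variance bound follows from the Efron--Stein inequality, because $\E\sup_w\hE\sigma_\tau(w^Tz)^2\le C$.
\end{proof}

\begin{lemma}[Edge of a Weighted Covariance Matrix]\label{lem:edge}
Fix $\zeta\in(0,1)$. Let $a\in\R^n$ be a deterministic unit vector with $\sqrt d\|a\|_\infty\to0$. With probability $1-e^{-cd^2}$, the matrix $T=d^{-1/2}\sum_ia_i(u_iu_i^T-I)$ has at least $cd$ eigenvalues above $2-\zeta$.
\end{lemma}
\begin{proof}
By rotation invariance, a Gaussian matrix with the covariance of $(uu^T-I)/\sqrt d$ is a traceless GOE matrix. Its squared eigenvalues have mean $1-1/d$. By Duhamel's formula and H\"older's inequality, the third derivative of $d^{-1}\tr e^{\mathrm{i}tT}$ in a direction $Y$ is at most $|t|^3d^{-1}\tr|Y|^3$. So replacing the summands one at a time by Gaussian ones changes its mean by at most $C|t|^3\sqrt d\sum_i|a_i|^3=o(1)$. Hence the mean spectral distribution of $T$ tends to the semicircle law on $[-2,2]$.

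Take a smooth $1$-Lipschitz function $\phi$ with values in $[0,1]$, supported above $2-\zeta$, with positive semicircle integral. The gradient of $d^{-1}\tr\phi(T)$ in $u_i$ is $2d^{-3/2}a_i\phi'(T)u_i$. The full gradient thus has norm at most $2/d$, and concentration finishes the proof.
\end{proof}

\section{Proofs for the Concentric Spheres Problem}

\subsection{Technical Lemmas}

The four lemmas below are proved in Section~\ref{sec:tech}. Let $\chi_d=\E|w^Tu|=\sqrt{2/\pi}+O(1/d)$, where $\|w\|=1$.

\begin{lemma}[Memorization Lemma]\label{lem:mem}
Whp, for all $\lambda\in\R^n$ simultaneously,
\[
\max_{\|w\|=1}\sum_i\lambda_i(|w^Tu_i|-\chi_d)\ge(E_*-o(1))\|\lambda\|_1/\sqrt\alpha.
\]
\end{lemma}

For a signed measure $\mu=\mu_+-\mu_-$ on the unit sphere, let $\|\mu\|$ be its total variation, and let $M(\mu)=\int ww^Td\mu$. Fix $R\ge1$ and a deterministic sequence $\eta\to0$. From now on $\tau=1/\log\alpha$. Define
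\begin{align*}
\cF&=\Bigl\{f=\textstyle\int\sigma(w^Tz)\,d\mu+\ell^Tz+c_f:\ \|\mu\|\le(1+\eta)B,\ \|\mu_-\|\le\eta B,\ \|f\|_1\le R\Bigr\},\\
\cG&=\Bigl\{g=\textstyle\int\sigma_\tau(w^Tz)\,d\nu:\ \nu\ge0,\ \|\nu\|\le(1+\eta)B,\ M(\nu)\preceq2\alpha^{-1/4}I\Bigr\}.
\end{align*}
The class $\cG$ is convex. The mean of $f$ is $c_f$ and its odd part is $\ell^Tz$, so
\begin{equation}\label{eq:affine}
|c_f|\le\|f\|_1,\qquad\|\ell\|\le2\|f\|_1.
\end{equation}

\begin{lemma}[Decomposition Lemma]\label{lem:cells}
There are a map $f\mapsto g_f$ from $\cF$ to $\cG$ and a partition of $\cF$ into $e^{o(n)}$ cells, both deterministic, with the following property. With suprema over pairs $f,f'$ in a common cell,
\[
\sup\|f-f'-(g_f-g_{f'})\|_1=o(1),\qquad\E\sup\hE|f-f'-(g_f-g_{f'})|=o(1).
\]
\end{lemma}

\begin{lemma}[Gaussian Comparison Lemma]\label{lem:gauss}
Fix $L>0$ and $\rho\in(0,1]$. The following hold uniformly over deterministic $g_0\in\cG$, where $v$ ranges over $\cG-g_0$.
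\begin{enumerate}
\item[(a)] The law of $v(z)$ is within $o(1)$ of $N(0,\|v\|_2^2)$ in the $1$-Wasserstein distance, uniformly in $v$.
\item[(b)] For a fixed even Lipschitz $\phi$ with $0\le\phi(t)\le t^2$, we have $\E\sup_{\|v\|_2\le L}\hE\phi(v)\le(m+L)^2+o(1)$.
\item[(c)] $\E\inf_{\rho\le\|v\|_2\le L}\hE|v-my|\ge\rho^2/8-o(1)$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Extremal Fits Vanish on New Data]\label{lem:vanish}
Whp, every $f\in\cF$ with $\hE|f-my|\le\eta$ has $\E\min(1,|f|)=o(1)$, uniformly in $f$.
\end{lemma}

\subsection{Proofs of Main Results}

\begin{proof}[Proof of Theorems~\ref{thm:margin} and~\ref{thm:gen}]
\emph{Lower bound on the margin.} By Lemma~\ref{lem:mem} and separation, the convex hull of the vectors $(|w^Tu_i|-\chi_d)_{i\le n}$ contains the cube $[-e_0,e_0]^n$, where $e_0=(E_*-o(1))/\sqrt\alpha$. So some probability measure $\nu$ on the unit sphere has $\int|w^Tu_i|\,d\nu=\chi_d+e_0y_i$ for all $i$. The function $F(x)=\int|w^Tx|\,d\nu-\chi_d$ satisfies
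\[
y_iF(x_i)\ge\delta\chi_d+(1-\delta)e_0=(4-o(1))\gamma_0.
\]
Taking $\nu$ symmetric, we can write $F+\chi_d=2\int\max(0,w^Tx)\,d\nu$. By Carath\'eodory's theorem, a network with $n+1$ neurons and $\|\theta\|^2=4$ has the same values on $S$. Hence $\gamma^*(S)\ge(1-o(1))\gamma_0$ whp.

\emph{A normal form.} Consider any network with $\bar\gamma(\theta,S)\ge(1-\epsilon')\gamma_0$, where $\epsilon'\to0$ is chosen so that whp this includes all $(1-\epsilon)$-max-margin solutions. All estimates below are uniform over these networks. Rescale so that $\min_iy_iF(x_i)=1$. Since $\max(0,t)=(|t|+t)/2$, we have $F=h+b$ with
\[
h(x)=\int|w^Tx|\,d\mu+\ell^Tx,\qquad\max(\|\mu\|,\|\ell\|)\le\|\theta\|^2/4\le(1+o(1))B.
\]
Let $f=h+b/(1-\delta^2)$, $c_f=\E f(z)$ and $\bar\mu=\int d\mu$. By homogeneity of $h$, for all $u$ and $y$,
\begin{equation}\label{eq:form}
F((1+\delta y)u)=(1+\delta y)\bigl(f(u)+s_Fy\bigr),\qquad s_F:=\frac{-\delta b}{1-\delta^2}=s\frac{\bar\mu}B-\delta c_f.
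\end{equation}
The margin constraints give
\begin{equation}\label{eq:con}
y_if(u_i)\ge1-\delta-s_F\qquad\text{for all }i.
\end{equation}
Also $f(u)-f(z)=h(u)(1-\|z\|/\sqrt d)$, so Cauchy--Schwarz gives
\begin{equation}\label{eq:uz}
\hE|f(u)-f(z)|+\E|f(u)-f(z)|=O_P(B/\sqrt d)=o_P(1).
\end{equation}
By \eqref{eq:affine}, this estimate holds uniformly over $\cF$ as well.

\emph{A crude bound.} The loss $(-yf)_+$ is positively homogeneous and has mean $\|f\|_1/2$. Symmetrization, contraction and Lemma~\ref{lem:small} with $t=1$ give
\[
\tfrac12\|f\|_1\le\hE(-yf)_++O_P(\alpha^{-1/2})(\|\mu\|+\|\ell\|+|c_f|).
\]
By \eqref{eq:con} and \eqref{eq:uz}, the empirical term is at most $|s_F|+o_P(1)\le2+\delta|c_f|+o_P(1)$. Using \eqref{eq:affine} to absorb $|c_f|$, we find that $\|f\|_1$, $\|\ell\|$ and $|c_f|$ are $O_P(1)$.

\emph{The sharp bound.} The affine part of $f$ now contributes $o_P(1)$ to $\hE yf$. Averaging \eqref{eq:con} and applying Lemma~\ref{lem:mult} to $\sigma$ with $\lambda=y$, we get
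\[
1-s\frac{\bar\mu}B-o_P(1)\le\hE yf\le m\frac{\|\mu\|}B+o_P(1).
\]
Since $\bar\mu\le\|\mu\|$ and $s+m=1$, this forces $\|\mu\|\ge(1-o_P(1))B$. Thus $\|\theta\|^2=(1+o_P(1))/\gamma_0$, which proves Theorem~\ref{thm:margin}.

If $\kappa>0$, then $s>0$, and the same display forces $\bar\mu\ge(1-o_P(1))B$. Hence $\|\mu_-\|=o_P(B)$ and $s_F=s+o_P(1)$. The numbers $y_if(u_i)$ are all at least $m-o_P(1)$, and their mean is at most $m+o_P(1)$. With \eqref{eq:uz}, this gives $\hE|f-my|=o_P(1)$.

So for any $p<1$ there are $R$ and $\eta\to0$ such that, with probability at least $p-o(1)$, all our networks have $f\in\cF$ and $\hE|f-my|\le\eta$. Apply Lemma~\ref{lem:vanish} and enlarge $\eta$. With probability at least $p-o(1)$, all our networks satisfy
\begin{equation}\label{eq:good}
f\in\cF,\qquad\E\min(1,|f|)\le\eta,\qquad|s_F-s|\le\eta.
\end{equation}
By \eqref{eq:form} and \eqref{eq:uz}, $yF(x)\to s$ in probability on a test example. Since $s\gamma_0=\gs$, Theorem~\ref{thm:gen} follows.
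\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fail}]
Here $r=1-2s>0$. By \eqref{eq:form} and \eqref{eq:con}, whp for all $i$,
\begin{equation}\label{eq:flip}
y_iF((1-\delta y_i)u_i)=(1-\delta y_i)\bigl(y_if(u_i)-s_F\bigr)\ge r-o(1).
\end{equation}
The label of this point in $S'$ is $-y_i$, which proves item 1. With probability $3/4-o(1)$, the class $\cH$ contains $\cA(S)$, whose test error is $o(1)$ and whose error on $S'$ is $1$. As $S'\sim\cD_\delta^n$, the two-sided claim follows.

Next, $S''=\{((1-\delta y_i)u_i,y_i)\}$ has law $\cD_{-\delta}^n$. Negating the labels shows that our results apply to $\cD_{-\delta}$. So whp $\cA(S'')$ has error $1-o(1)$ on $\cD_\delta$. By \eqref{eq:flip}, its normalized margin on $S$ is at least $(r-o(1))\gamma_0$. This proves item 3. If $\cH$ is useful on $\cD_{-\delta}$, it contains this network with probability at least $3/4$, which gives the one-sided claim. With probability at least $1/2-o(1)$, the bound in item 4 applies to this network too, which gives item 4.
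\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:uc}]
Choose $R$ and $\eta$ for $p=0.9$. Let $\cH_+$ consist of the networks that satisfy \eqref{eq:good} after some positive rescaling. Then $\cH=\cH_+\cup(-\cH_+)$ is useful on $\{\cD_\delta,\cD_{-\delta}\}$.

In each cell that meets $\cH_+$, fix a member $f_0$ coming from $\cH_+$. For any other such member $f$, the function $v=g_f-g_{f_0}$ tends to zero in probability. So $\|v\|_2=o(1)$ by Lemma~\ref{lem:gauss}(a).

Fix $s'\in(0,s)$, and let $\phi(t)=\min(t^2,s'^2)$. By Lemma~\ref{lem:gauss}(b), the supremum of $\hE\phi(v)$ over the cell has mean at most $m^2+o(1)$. McDiarmid's inequality and a union bound show that whp, in all $e^{o(n)}$ cells at once, this supremum is at most $m^2+o(1)$ and $\hE\min(1,|f_0|)=o(1)$. By Lemma~\ref{lem:cells} and \eqref{eq:uz}, whp $\hE\phi(f(u))\le m^2+o(1)$ throughout $\cH_+$.

Thus $|f(u_i)|\ge s'$ on at most a fraction $m^2/s'^2+o(1)$ of the sample, and this event has population probability $o(1)$. Wherever $|f(u)|<s'$, equation \eqref{eq:form} shows that the sign of $F$ is determined by the radius. So for $\pm F$, under either distribution, the training and test errors differ by at most $m^2/s'^2+o(1)$. Let $s'\to s$, and note that $m^2/s^2=\kuc/\kappa$.
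\end{proof}

\subsection{Proofs of Technical Lemmas}\label{sec:tech}

\subsubsection{Proof of Lemma~\ref{lem:mem}}

Let $k=\lfloor c_0d/\log\alpha\rfloor$ for a small constant $c_0$. Call a set $J\subset[n]$ of size $k$ \emph{regular} if the Gram matrix of $(u_i/\sqrt d)_{i\in J}$ has its spectrum in $[1/2,2]$. A given set fails to be regular with probability at most $e^{-cd}$, by the usual bounds on Gaussian singular values and norms. Since $k\log(en/k)\le Cc_0d$, whp all sets of size $k$ are regular.

Let $\mathcal M$ be the set of probability measures $\nu$ on $\R^d$ with $\int\|w\|^2d\nu\le1$ and $\int ww^Td\nu\preceq(2/k)I$. Define
\[
\Phi(\lambda)=\sup_{\nu\in\mathcal M}\sum_i\lambda_i\int\bigl(|w^Tu_i|-\chi_d\|w\|\bigr)\,d\nu\ \ge0.
\]
For fixed $\nu$, each integral has mean zero and is $\sqrt{2/k}$-Lipschitz in $u_i$. The maximum in the lemma is nonnegative, because its objective averages to zero over $w$. By homogeneity, it is at least $\Phi(\lambda)$. So it suffices to bound $\Phi$ from below.

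\textbf{Step 1: spread-out weights.} We claim that, for deterministic $\lambda$,
\begin{equation}\label{eq:flat}
\sqrt d\|\lambda\|_\infty=o(\|\lambda\|_2)\quad\Longrightarrow\quad\E\Phi(\lambda)\ge(E_*-o(1))\sqrt d\|\lambda\|_2.
\end{equation}
Normalize $\|\lambda\|_2=1$, and fix a small $\zeta>0$. For $q\le1-\zeta$ and $\|w\|^2\le1-\zeta$, let
\[
p(q,t)=\E|t+\sqrt{1-q}\,Z|,\qquad H(w)=\sum_i\lambda_ip(\|w\|^2,w^Tu_i).
\]
Then $p_q=-p_{tt}/2$, and $p_{tt}(q,\cdot)$ is twice the $N(0,1-q)$ density. A Gaussian integral gives $\E p_{tt}(q,\sqrt qZ)^2=\xi''(q)$. In a unit direction $v\perp w$, the second derivative of $H$ is $v^TT(w)v$, where
\[
T(w)=\sum_ia_i(w)(u_iu_i^T-I),\qquad a_i(w)=\lambda_ip_{tt}(\|w\|^2,w^Tu_i).
\]

We first show that whp, for all these $w$, the matrix $T(w)$ has at least $cd$ eigenvalues above $2(1-\zeta)\sqrt{d\,\xi''(\|w\|^2)}$. The function $p_{tt}^2$ is Lipschitz in $(q,t)$. For fixed $q$, symmetrization and contraction bound the expected uniform deviation of $\sum_i\lambda_i^2p_{tt}(q,w^Tu_i)^2$ from its mean by $C\sqrt d\|\lambda\|_\infty=o(1)$. Using a grid in $q$, we get that whp $\|a(w)\|_2^2=\xi''(\|w\|^2)+o(1)$ for all $w$.

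Now fix $w\ne0$, and condition on $t_i=w^Tu_i/\|w\|$ for all $i$. Suppose that the last estimate holds at $w$ and that $\sum_it_i^2\le4n$. The projection of $u_i$ to $w^\perp$ is $\sqrt{r_i}\,\tilde u_i$. Here $r_i=(d-t_i^2)/(d-1)$, and the $\tilde u_i$ are independent and uniform on the sphere of radius $\sqrt{d-1}$ in $w^\perp$. The compression of $T(w)$ to $w^\perp$ is
\[
\sum_ia_ir_i(\tilde u_i\tilde u_i^T-I)+\sum_ia_i(r_i-1)I.
\]
We have $|r_i-1|\le1$, $\sum_i|r_i-1|\le C\alpha$ and $\|a\|_\infty=o(d^{-1/2})$. So the second term has norm $o(\sqrt d)$, and $\|(a_ir_i)_i\|_2=\|a\|_2+o(1)$. Lemma~\ref{lem:edge} gives the eigenvalue bound at $w$, with slack of order $\sqrt d$, except with probability $e^{-cd^2}$. Since $T$ is $Cd^3$-Lipschitz in $w$, a union bound over a $d^{-4}$-net gives the bound for all $w$.

On this event, take any subspace of codimension at most $k$. On its ball $\|w\|^2\le1-\zeta$, maximize
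\[
H(w)-(1-\zeta)\sqrt d\int_0^{\|w\|^2}\sqrt{\xi''(q)}\,dq.
\]
As $k+1<cd$, every interior point has a direction $v\perp w$ in the subspace with positive second derivative. So the maximum is attained on the boundary, and it is at least $H(0)$. Repeating this, we find orthogonal $w_1,\dots,w_k$ with $\|w_j\|^2=1-\zeta$ and
\[
H(w_j)-H(0)\ge(1-\zeta)\sqrt d\int_0^{1-\zeta}\sqrt{\xi''}.
\]
Let $\nu$ be the law of $w_j+N(0,\zeta I/d)$ for a uniform $j\in[k]$. Then $\nu\in\mathcal M$ and $\int\|w\|\,d\nu=1-O(1/d)$. Because $\|u_i\|^2=d$ and $H(0)=\sqrt{2/\pi}\sum_i\lambda_i$, the value of $\nu$ in $\Phi$ is $k^{-1}\sum_j(H(w_j)-H(0))+O(\sqrt n/d)$. Since $\Phi\ge0$ and $\zeta$ is arbitrary, \eqref{eq:flat} follows.

\textbf{Step 2: arbitrary fixed weights.} Fix $\lambda\ne0$. Let $J$ index its $k$ largest entries in absolute value, and let $\lambda'=\lambda-\lambda_J$. Put $k'=\lceil d\log\alpha\rceil$. Obtain $\bar\lambda$ by clipping $\lambda'$ at its $k'$th largest absolute value. Then $\sqrt d\|\bar\lambda\|_\infty\le\|\bar\lambda\|_2/\sqrt{\log\alpha}$, so \eqref{eq:flat} applies to $\bar\lambda$, uniformly in $\lambda$. Set
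\[
D=\max\bigl\{\|\lambda_J\|_1/20,\ E_*\sqrt d\|\bar\lambda\|_2\bigr\}.
\]
Condition on $(u_i)_{i\in J}$, and suppose that $J$ is regular. We claim that the conditional mean of $\Phi(\lambda)$ is at least $(1-o(1))D$.

For the first term of $D$, let $(u_i^*)_{i\in J}$ be the dual basis of $(u_i/\sqrt d)_{i\in J}$ in their span. Put $Q=\sum_{i\in J}\sign(\lambda_i)u_i^*u_i^{*T}$. Then $\|Q\|\le2$, $\tr Q=o(d)$, and $u_i^TQu_i=d\sign(\lambda_i)$ for $i\in J$. The measure $\nu=N(0,(I+Q/4)/(2d))$ lies in $\mathcal M$. Its integral at $i\in J$ is
\[
\pi^{-1/2}\bigl(\sqrt{1+\sign(\lambda_i)/4}-1\bigr)+o(1).
\]
So the indices in $J$ contribute at least $\|\lambda_J\|_1/20$, and the others contribute zero in mean.

For the second term, choose a near-maximizer for $\Phi(\lambda')$ with a rotation-invariant law, independently of $(u_i)_{i\in J}$. It contributes zero in mean on $J$. Thus the conditional mean is at least $\E\Phi(\lambda')$. As a function of any one coordinate of $\lambda$, $\E\Phi$ is convex, and by Jensen's inequality it is minimized at zero. Hence $\E\Phi(\lambda')\ge\E\Phi(\bar\lambda)$, and the claim follows from \eqref{eq:flat}.

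At most $k'$ entries were clipped, and each has size at most $\|\lambda_J\|_1/k$. Therefore
\[
\|\lambda'\|_2\le CD(\log\alpha)^{3/2}/\sqrt d,\qquad\|\lambda\|_1\le D\bigl(\sqrt\alpha/E_*+C\log^2\alpha\bigr).
\]
By the first estimate, $\Phi(\lambda)$ is $(CD\log^2\alpha)/d$-Lipschitz in $(u_i)_{i\notin J}$. By concentration and the second estimate, for every fixed $\zeta\in(0,1)$,
\[
\Pr\bigl[J\text{ is regular and }\Phi(\lambda)<(1-\zeta)E_*\|\lambda\|_1/\sqrt\alpha\bigr]\le2\exp(-cd^2/\log^4d).
\]

\textbf{Step 3: all weights.} The $\ell_1$ unit sphere has a $d^{-2}$-net in $\ell_1$ of size $e^{Cn\log d}$, and $n\log d=o(d^2/\log^4d)$. The function $\Phi$ is $2\sqrt d$-Lipschitz in $\ell_1$. A union bound completes the proof.\qed

\subsubsection{Proof of Lemma~\ref{lem:cells}}

Fix $f\in\cF$ with a representing measure $\mu$, and let $M=M(\mu)$. If $M\ne0$, the quadratic $Q=(z^TMz-\tr M)/\|M\|_F$ has uniformly exponential tails, and $\E fQ=\sqrt{2/\pi}\|M\|_F$. We have $\|f\|_1\le R$ and $\|f\|_2\le C\sqrt\alpha$. Splitting at $|Q|=C\log\alpha$ therefore gives $\|M\|_F\le C\log\alpha$.

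Let $P$ project onto the eigenvectors of $M(\mu_+)$ with eigenvalue above $\alpha^{-1/4}$. Its rank is at most $C\alpha^{3/4}$, so
\[
\int\|Pw\|^2d\mu_+=\tr(PM)+\tr(PM(\mu_-))\le C\alpha^{3/8}\log\alpha+\eta B\le t^3B
\]
for some $t\to0$ that does not depend on $f$. Discard the part of $\mu_+$ on which $\|Pw\|>t$, whose mass is at most $tB$. Move each remaining $w$ to $w'=(w-Pw)/\|w-Pw\|$, so that $\|w-w'\|\le2t$. The resulting measure $\nu$ has $M(\nu)\preceq2\alpha^{-1/4}I$. Set $g_f=\int\sigma_\tau(w^Tz)\,d\nu\in\cG$.

The remainder $f-g_f$ is the sum of four terms:
\begin{itemize}
\item an affine function with bounded coefficients;
\item an integral of $\sigma(w^Tz)$ against a signed measure of total variation at most $(\eta+t)B$;
\item an integral of $\sigma(w^Tz)-\sigma(w'^Tz)$ against a measure of mass at most $2B$;
\item an integral of $(\sigma-\sigma_\tau)(w'^Tz)$ against a measure of mass at most $2B$.
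\end{itemize}
By Lemma~\ref{lem:small}, the class $\cC$ of all remainders has $\wid(\cC)=o(\sqrt n)$ and $\Rad(\cC)=o(1)$. By Sudakov's inequality, $\cC$ can be partitioned into $e^{o(n)}$ sets of $L^2$ diameter $o(1)$. Define the cell of $f$ by the set containing its remainder. This gives the population estimate. Symmetrization and contraction, applied to $\cC-\cC$, give the empirical one.\qed

\subsubsection{Proof of Lemma~\ref{lem:gauss}}

We use Stein kernels, as in \citet{Chat} and \citet{NPV}. Let $\cG'$ be defined like $\cG$, but with $M(\nu)\preceq C\alpha^{-1/4}I$ for a large constant $C$. Lemma~\ref{lem:gs} gives $\wid(\cG'-g_0)\le(m+o(1))\sqrt n$.

\textbf{Step 1: the Stein kernel is almost constant.} For $g\in\cG'$ and all $z$,
\[
\|\nabla g(z)\|\le\sqrt{\|\nu\|\,\|M(\nu)\|}\le C\alpha^{1/8},\qquad\|\nabla^2g(z)\|\le\|M(\nu)\|/\tau\le C\alpha^{-1/4}\log\alpha.
\]
For $v,v'\in\cG'-g_0$ and an independent copy $z'$ of $z$, define
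\[
\Gamma_{vv'}(z)=\int_0^1\nabla v(z)^T\,\E_{z'}\nabla v'(tz+\sqrt{1-t^2}\,z')\,dt.
\]
This function is $\omega$-Lipschitz, with $\omega=C\alpha^{-1/8}\log\alpha$. Since $\E v'=0$, Gaussian integration by parts gives
\begin{equation}\label{eq:ibp}
\E[v'\,\Psi(v_1,\dots,v_l)]=\sum_j\E[\Gamma_{v_jv'}\,\partial_j\Psi(v_1,\dots,v_l)]
\end{equation}
for smooth Lipschitz $\Psi$. In particular, $\E\Gamma_{vv'}=\E vv'$. The Wasserstein distance in (a) is at most $\E|\Gamma_{vv}-\E\Gamma_{vv}|/\|v\|_2\le\omega/\|v\|_2$ \citep[Theorem~5.1.3]{NP}. It is also at most $2\|v\|_2$. This proves (a).

\textbf{Step 2: reduction to a finite class.} Let $K=\lceil\alpha\log\alpha\rceil$. Consider the elements of $\cG'$ with $K$ equally weighted neurons from a fixed $\alpha^{-1}$-net of the sphere, and with total mass in $\alpha^{-1}\mathbb Z$. They form a deterministic list of size at most $\exp(Cn\log^2\alpha)$. We claim that, whenever $\|\hE zz^T\|\le4$, every $g\in\cG$ is within $o(1)$ of some list element in both the population and the empirical $L^2$ norm.

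To see this, draw $K$ neurons independently from $\nu/\|\nu\|$, and give each the weight $\|\nu\|/K$. In either norm, the expected squared error is at most $CB^2/K=o(1)$. Rudelson's inequality \citep{RV} says that, for i.i.d.\ unit vectors $w_j$,
\[
\E\Bigl\|\frac1K\sum_jw_jw_j^T\Bigr\|\le2\|\E w_1w_1^T\|+\frac{C\log K}K.
\]
So by Markov's inequality, some draw has both errors $o(1)$ and satisfies $\|M\|\le C\alpha^{-1/4}$. Rounding the neurons, and rounding the mass down, changes these quantities by $O(B/\alpha)$. This proves the claim.

The event $\|\hE zz^T\|>4$ has probability at most $e^{-cn}$, and contributes $o(1)$ to all expectations by Cauchy--Schwarz. It therefore suffices to prove (b) and (c) for a deterministic finite class $\cV\subset\cG'-g_0$ with $\log|\cV|\le Cn\log^2\alpha$, on which the norm constraints hold up to $o(1)$.

\textbf{Step 3: Gaussian replacement.} Let $W_1,\dots,W_n$ be independent copies of $W$. We show that, for any fixed Lipschitz $\phi$,
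\begin{equation}\label{eq:univ}
\E\max_{v\in\cV}\hE\phi(yv)=\E\max_{v\in\cV}\frac1n\sum_i\phi(W_i(v))+o(1).
\end{equation}
Smoothing $\phi$ at a uniform cost $o(1)$, we may assume $|\phi''|\le C\log\alpha$. With $\beta=\log^3\alpha$, the function
\[
\Psi(V)=\frac1{\beta n}\log\sum_{v\in\cV}\exp\Bigl(\beta\sum_i\phi(V_{iv})\Bigr)
\]
is within $\log|\cV|/(\beta n)=o(1)$ of the maximum. For each $i$, it satisfies $\sum_{v,v'}|\partial_{iv}\partial_{iv'}\Psi|\le C\beta/n$. Interpolate along $V^t_{iv}=\sqrt t\,y_iv(z_i)+\sqrt{1-t}\,W_i(v)$. By \eqref{eq:ibp},
\begin{align*}
\Bigl|\frac d{dt}\E\Psi(V^t)\Bigr|&=\frac12\Bigl|\sum_{i,v,v'}\E\bigl[(\Gamma_{vv'}(z_i)-\E\Gamma_{vv'})\,\partial_{iv}\partial_{iv'}\Psi(V^t)\bigr]\Bigr|\\
&\le C\beta\,\E\max_{v,v'}\hE|\Gamma_{vv'}-\E\Gamma_{vv'}|.
\end{align*}
Each empirical mean on the right has expectation at most $\omega$, and is $\omega/\sqrt n$-Lipschitz in $(z_i)_i$. So the right side is at most $C\beta\omega(1+\sqrt{\log|\cV|/n})=o(1)$. This proves \eqref{eq:univ}.

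\textbf{Step 4: the Gaussian model.} Chevet's inequality gives
\[
\E\max_{v\in\cV}\|(W_i(v))_i\|_2\le(L+m+o(1))\sqrt n,
\]
and this maximum has bounded variance. With \eqref{eq:univ}, this proves (b).

For (c), let $h\sim N(0,I_n)$, $Z$ and $W$ be independent of each other and of the $W_i$. For $\lambda\in[-2,2]^n$, put
\[
X_{v\lambda}=\sum_i\lambda_iW_i(v)+Z\|\lambda\|_2\|v\|_2,\qquad Y_{v\lambda}=\|v\|_2h^T\lambda+\|\lambda\|_2W(v).
\]
The covariance of $X$ minus that of $Y$ is
\[
\bigl(\|\lambda\|_2\|\lambda'\|_2-\lambda^T\lambda'\bigr)\bigl(\|v\|_2\|v'\|_2-\E vv'\bigr).
\]
This is nonnegative, and it vanishes when $v=v'$. By the inequality of \citet{Gordon}, $\E\min_v\max_\lambda$ is at least as large for $X$ as for $Y$, after any common deterministic shift. Hence
\[
2\,\E\min_v\sum_i|W_i(v)-m|\ge\E\min_v\max_\lambda\Bigl(Y_{v\lambda}-m\sum_i\lambda_i\Bigr)-O(\sqrt n).
\]
Choose $\lambda_i=-1+t\sign(h_i)$ with $t=\rho/2$. Then $\E\|\lambda\|_2\le\sqrt{n(1+t^2)}$, so the right side is at least
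\[
n\bigl(\sqrt{2/\pi}\,t\rho+m-m\sqrt{1+t^2}-o(1)\bigr)\ge n\bigl(\rho^2/4-o(1)\bigr).
\]
Apply \eqref{eq:univ} to $\phi(a)=-|a-m|$ to obtain (c).\qed

\subsubsection{Proof of Lemma~\ref{lem:vanish}}

Fix $\zeta\in(0,1)$, and call $f$ \emph{bad} if $\E\min(1,|f|)\ge\zeta$. Suppose that, along a subsequence, some bad $f\in\cF$ has $\hE|f-my|\le\eta$ with probability bounded away from zero. We derive a contradiction.

\textbf{Step 1: one cell fits typical samples.} In each cell fix a member $f_0$, and let
\[
\cV=\{g_f-g_{f_0}:f\text{ is a bad member of the cell}\}.
\]
By Lemma~\ref{lem:cells} and the pigeonhole principle, there is one deterministic cell for which
\[
\inf_{v\in\cV}\hE|f_0+v-my|=o(1)\quad\text{with probability at least }e^{-o(n)}.
\]
Each $v\in\cV$ has $\|v\|_1\le2R+o(1)$, so $\|v\|_2\le3R$ by Lemma~\ref{lem:gauss}(a).

Fix a large $T$; the constants $C$ below do not depend on it. Let $[\cdot]_T$ denote clipping to $[-T,T]$, and let $\bar f=[f_0]_T$. The variable
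\[
\inf_{v\in\cV}\hE\bigl|\bar f-[my-v]_T\bigr|
\]
is $o(1)$ with probability at least $e^{-o(n)}$. Changing one example changes it by at most $2T/n$. By McDiarmid's inequality, its mean is $o(1)$. Removing the second clipping costs at most $\hE(|v|+1-T)_+$. As $T(|t|+1-T)_+\le t^2$, Lemma~\ref{lem:gauss}(b) gives
\begin{equation}\label{eq:fit}
\E\inf_{v\in\cV}\hE|\bar f+v-my|\le C/T+o(1).
\end{equation}

\textbf{Step 2: the convex hull of the cell comes close to zero.} Let $\Delta=\inf\{\|\bar f+v\|_1:v\in\operatorname{conv}\cV\}$. By the Hahn--Banach theorem, there is a deterministic function $\psi(z)$ with $|\psi|\le1$ and $\E[\psi(\bar f+v)]\ge\Delta$ for all $v\in\cV$. Put $\lambda=y-t\psi$ with $t=T^{-1/2}$. For each $v\in\cV$,
\begin{align*}
m\hE[\lambda y]-2\hE|\bar f+v-my|&\le\hE[\lambda(\bar f+v)]\\
&\le-t\Delta+(\hE-\E)[\lambda(\bar f-g_{f_0})]+\sup_{g\in\cG}(\hE-\E)[\lambda g].
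\end{align*}
Maximize the left side over $v$, and take expectations. We have $\E\lambda y=1$ and $\E[\lambda^2\mid z]\le1+t^2$. So \eqref{eq:fit} and Lemma~\ref{lem:mult} give
\[
m-C/T\le-t\Delta+m\sqrt{1+t^2}+o(1).
\]
Thus $\Delta\le C/\sqrt T+o(1)$.

\textbf{Step 3: recentering.} Choose $v_0\in\operatorname{conv}\cV$ with $\|\bar f+v_0\|_1\le C/\sqrt T+o(1)$. By convexity, $g_0=g_{f_0}+v_0$ lies in $\cG$, and $\cV-v_0\subset\cG-g_0$. By \eqref{eq:fit},
\[
\E\inf_{v\in\cV}\hE|v-v_0-my|\le C/\sqrt T+o(1).
\]
On the other hand, each $v\in\cV$ comes from a bad function, and $\Pr[f_0\ne\bar f]\le R/T$. So for large $T$,
\[
6R\ge\|v-v_0\|_2\ge\zeta-R/T-C/\sqrt T-o(1)\ge\zeta/2.
\]
By Lemma~\ref{lem:gauss}(c), the same expectation is at least $\zeta^2/32-o(1)$. This is a contradiction once $T$ is large.\qed

\end{document}
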